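# Global loss of memory for Langevin dynamics with strong random non-gradient forces and uniform in time mean-field theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the long-time behaviour of $N$ second-order Langevin particles in a symmetric multi-well potential, coupled through a matrix with independent Gaussian entries. For every strength of the interaction, we show that local magnetizations and autocorrelations become small after a time independent of $N$. The result is global: the initial law may depend on the matrix, and the waiting time is arbitrary. Hence there is no spin-glass phase, as predicted for asymmetric couplings by Hertz, Grinstein and Solla and by Crisanti and Sompolinsky. We also show that dynamical mean-field theory describes the system at all large times, including its non-equilibrium steady state. The proof combines global Wasserstein contractivity of one forced particle with an information inequality for the limit of the random matrix.

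**Mathematics Subject Classification:** 60H10, 60K35, 82C31, 82C44

## 1. Introduction

We consider the particle system $Z^i=(X^i,Y^i)\in\mathbb R^2$, $i=1,\dots,N$, given by

$$
\begin{cases}
dX^i_t=Y^i_t\,dt,\\
dY^i_t=\Big(b(X^i_t)-\gamma Y^i_t+\beta\sum_{j=1}^NJ_{ij}\phi(X^j_t)\Big)dt+\sqrt{2\gamma}\,dB^i_t .
\end{cases}\tag{1.1}
$$

Here the $B^i$ are independent Brownian motions, $b$ is an external force, $\phi$ is bounded and $\beta,\gamma>0$. The $J_{ij}$ are independent $\mathcal N(0,1/N)$ variables. Since $J$ is not symmetric, the interaction is not a gradient and the invariant measure is not explicit.

The expected limit as $N\to\infty$ is the *dynamical mean-field equation*

$$
dX_t=Y_t\,dt,\qquad dY_t=(b(X_t)-\gamma Y_t+\zeta_t)\,dt+\sqrt{2\gamma}\,dB_t,\qquad E[\zeta_s\zeta_t]=\beta^2E[\phi(X_s)\phi(X_t)],\tag{1.2}
$$

where $\zeta$ is a centred Gaussian process independent of $B$.

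For interactions of McKean–Vlasov type in non-convex potentials, estimates uniform in $N$ and in time were obtained by couplings in [9, 12, 17], building on [10, 11], and by hypercontractivity in [14]. In particular, Schuh [17] proved global contractivity for second-order dynamics with non-gradient forces. All these results require a weak interaction. This cannot be avoided in general, because of phase transitions [8].

Physicists have predicted that random asymmetric forces behave differently. According to Hertz, Grinstein and Solla [13] and Crisanti and Sompolinsky [6], they produce no spin-glass freezing at any positive temperature. At strong coupling the motion is expected to be chaotic [18].

Rigorous work on the first-order analogue of (1.1) began with Ben Arous and Guionnet [4], who derived the mean-field equation. Universality was proved in [7], and quantitative propagation of chaos recently in [1]. These theorems concern bounded time intervals and initial data independent of $J$. They do not exclude traps that occupy an exponentially small part of the state space and are found only after a very long time. They therefore give no information on the steady state.

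We exclude such traps for every $\beta$. Theorem 1 states that the system loses its memory in a time independent of $N$, from any initial law with second moment of order $N$. Theorem 10 states that it then stays close, at all later times, to the solutions of (1.2) on the whole time axis. To our knowledge these are the first results of this kind for (1.1), or its first-order analogue, without a smallness condition.

Our starting point is a feature of the metric of [17]. It contains no Lyapunov function and does not change when a constant is added to the force. One particle therefore forgets its past at a fixed rate, whatever force is prescribed for it.

We also use several ideas from elsewhere. The limit of $J$ is a variant of the action convergence of Backhausz and Szegedy [3]. Proving Gaussianity through an entropy inequality with added noise is inspired by their work [2]. We use Gaussian conditioning as in [5], and our reduced dynamics is a continuous-time form of the equations of Mézard and Sakellariou [16].

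**Notation:** We write $\mathbb P$ for the law of $J$, and $\mathbb E_\mu$ or $\mathbb E_z$ for expectations over (1.1) with $J$ fixed. For random variables, $\|\cdot\|$ is the $L^2$ norm and $\rightharpoonup$ is weak convergence in $L^2$. For functions of time, $\langle\cdot,\cdot\rangle$ and $|\cdot|_2$ refer to Lebesgue measure, and $|f|_K^2=\iint f(s)K(s,t)f(t)\,ds\,dt$. Relative entropy, mutual information and the $L^1$ Wasserstein distance are denoted by $H$, $I$ and $\mathcal W_1$. Positive constants $c,C$ may change from line to line and never depend on $N$.

**Outline of the paper:** Section 2 states the main theorem. Section 3 constructs the limit objects and states their properties. Section 4 treats the mean-field description. All proofs are in Section 5.

## 2. Loss of memory for the particle system

### 2.1 Framework

The following assumption is in force throughout.

**Assumption 1.** The function $\phi:\mathbb R\to[-1,1]$ is odd and Lipschitz continuous. Moreover $b(x)=-\kappa x+b_1(x)$, where $\kappa>0$ and $b_1$ is odd and $L$-Lipschitz. For some $R\ge0$,

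$$
(b_1(x)-b_1(x'))(x-x')\le0\quad\text{whenever }|x-x'|\ge R .
$$

Finally, $\gamma^2>2L^2/\kappa$.

Apart from oddness, the conditions on $b$ and $\gamma$ are those of [17]. They allow double wells of any depth, see [17, Example 4]. Nothing is assumed about $\beta$.

### 2.2 A global result for arbitrary interaction strength

**Theorem 1 (Global loss of memory).** *Let $\beta,M,\delta>0$. There are $T,c>0$ such that for all large $N$ the following holds with $\mathbb P$-probability at least $1-e^{-cN}$. For every law $\mu$ on $\mathbb R^{2N}$ with $\int|z|^2d\mu\le MN$, every $s\ge0$ and every $t\ge s+T$,*

$$
\frac1N\sum_{i=1}^N\big(\mathbb E_\mu\phi(X^i_t)\big)^2\le\delta
\qquad\text{and}\qquad
\mathbb E_\mu\Big|\frac1N\sum_{i=1}^N\phi(X^i_s)\phi(X^i_t)\Big|\le\delta .
$$

*Proof.* See Section 5.5. ∎

The law $\mu$ may be chosen after $J$ is revealed. In particular it may be the invariant measure, whose second moment is $O(N)$ by Lemma 3(ii). Thus the Edwards–Anderson parameter, that is, the limit of the autocorrelation as first $N\to\infty$ and then $t-s\to\infty$, vanishes uniformly in the waiting time $s$.

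The time $T$ comes from a compactness argument and is not explicit. We do not claim a bound on the mixing time in total variation.

**Remark 2 (First-order dynamics).** The proofs use the equation of one particle only through oddness, Lipschitz continuity and Lemma 3. For first-order dynamics that lemma follows in the same way from the contraction theorem of [10]. All results therefore also hold for

$$
dX^i_t=\Big(b(X^i_t)+\beta\sum_jJ_{ij}\phi(X^j_t)\Big)dt+\sqrt{2\gamma}\,dB^i_t ,
$$

for every $\gamma>0$. With $b(x)=-x$ and $\phi=\tanh$, this is the neural network of [18] with arbitrarily small noise.

### 2.3 Idea of the proof

For fixed $J$ and a fixed initial state, the force on particle $i$ splits into its mean $S^i$ and a Gaussian fluctuation. If the empirical law of the $S^i$ is also Gaussian, the thermal noise makes $S$ decay. The difficulty is that an initial state adapted to $J$ can make this law non-Gaussian.

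We give each particle a noisy signal carrying finite information about $S^i$. We then build an auxiliary network that regenerates the persistent part of $S$ from these signals, using only multiplications by $J$. The information that the signals carry about $J$ must account both for this regeneration and for any deviation from Gaussianity. Regeneration alone uses all of it, so there is no deviation.

## 3. Limit operator and reduced dynamics

Fix $\beta$ and $M$. Constants may depend on them and on the data in Assumption 1.

### 3.1 One forced particle

For a continuous function $U$, consider

$$
dX_t=Y_t\,dt,\qquad dY_t=(b(X_t)-\gamma Y_t)\,dt+dU_t+\sqrt\gamma\,dB''_t .\tag{3.1}
$$

Let $p^U_{r,t}(z)$ be the law of $Z_t$ given $Z_r=z$. Let $F^r_t(U)$ be the mean of $\phi(X_t)$ given $Z_r=0$.

The *particle with force $h$* is (3.1) with $dU=h\,dt+\sqrt\gamma\,dB'$, where $B'$ and $B''$ are independent Brownian motions. Its total noise is that of (1.1). We call a process $h$ *regular* if $\|h_t\|\le C$ and $\|h_t-h_s\|\le C|t-s|^{1/2}$.

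**Lemma 3.**

*(i) For continuous $U$ and locally integrable $h$,*

$$
\mathcal W_1\big(p^U_{r,t}(z),\,p^{U+\int h}_{r,t}(z')\big)\le Ce^{-c(t-r)}|z-z'|+C\int_r^te^{-c(t-u)}|h_u|\,du .
$$

*(ii) For a particle with any non-anticipating force $h$,*

$$
\|Z_t\|^2\le C\Big(1+e^{-c(t-r)}\|Z_r\|^2+\int_r^te^{-c(t-u)}\|h_u\|^2du\Big).
$$

*(iii) Let forces and initial states be independent of the noise. If $h$ is regular on $\mathbb R$, the particles started from $0$ at time $r$ converge in law, conditionally on $h$, as $r\to-\infty$. We call the limit the particle started at $-\infty$.*

*Let $h^n$ be uniformly regular on $[0,\infty)$, let $\|Z^n_0\|$ be bounded and let $t_n\to\infty$. Suppose $h^n_{t_n+\cdot}\to h$ in finite-dimensional distributions, possibly jointly with other variables independent of the noise. Then $Z^n_{t_n+\cdot}$ converges in the same sense to the particle with force $h$ started at $-\infty$. The same holds for pairs of particles with independent noises.*

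### 3.2 The limit operator

For each $k$, fix a countable set $\mathcal D_k$ of bounded Lipschitz functions on $\mathbb R^k$ that is dense in $L^2$ of every probability measure. *Terms* are the symbols $x,y,g_1,g_2,\dots$ and, recursively, the expressions $Jf(\tau_1,\dots,\tau_k)$, where $f\in\mathcal D_k$ and the $\tau_j$ are terms. Let $\mathbb T$ be the countable set of terms and $\Omega=\mathbb R^{\mathbb T}$.

Suppose $\|J\|_{\rm op}\le3$, and $z=(x,y)\in\mathbb R^{2N}$ satisfies $|z|^2\le MN$. Interpret the $g_n$ as independent standard Gaussian vectors in $\mathbb R^N$, and apply functions coordinatewise. Every term then becomes a random vector. Let $P^{J,z}_N$ be the joint law of all terms at a uniformly chosen coordinate. Each term has bounded second moment, so these laws lie in a fixed weakly compact set $\mathfrak K$.

Let $\mathfrak M$ be the set of $P\in\mathfrak K$ such that every open neighbourhood $\mathcal U$ of $P$ satisfies

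$$
\limsup_{N\to\infty}\frac1N\log\mathbb P\big(\|J\|_{\rm op}\le3\text{ and }P^{J,z}_N\in\mathcal U\text{ for some }|z|^2\le MN\big)=0 .
$$

This set is closed, hence compact.

Fix $P\in\mathfrak M$, with expectation $E$. Define $\mathbf Jf(\tau_1,\dots,\tau_k)$ to be the coordinate of $\Omega$ indexed by $Jf(\tau_1,\dots,\tau_k)$. For linear combinations $v$ of such functions $f(\tau_1,\dots,\tau_k)$, the inequality $\|\mathbf Jv\|\le3\|v\|$ passes to the weak limit. So $\mathbf J$ extends to a linear operator on $L^2(P)$ of norm at most $3$.

Finite permutations of the $g_n$ act on $\Omega$. They preserve $P$ and commute with $\mathbf J$. Let $\mathcal L$ be their invariant $\sigma$-field, and write $\bar v=E[v\mid\mathcal L]$. Then $\mathbf J$ preserves $L^2(\mathcal L)$, which contains $x$ and $y$.

Every element of $L^2(\mathcal L)$ can be approximated by functions of terms not involving $g_1,\dots,g_k$: take any approximation and permute it. Hence $g=(g_n)$ is independent of $\mathcal L$.

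For $\alpha\in L^2(\mathcal L;\ell^2)$, put $w=\alpha+g$. Let $\mathcal F_\alpha$ be the smallest complete $\sigma$-field for which $w$ is measurable and $\mathbf JL^2(\mathcal F_\alpha)\subset L^2(\mathcal F_\alpha)$. Let $(e_j)$ be an orthonormal basis of $L^2(\mathcal F_\alpha)$.

We say that $\mathbf J$ is *isonormal* on a subspace if it maps that subspace isometrically to a centred Gaussian family.

**Lemma 4 (Information inequality).** *We have*

$$
H\big(\mathrm{Law}(w,(\mathbf Je_j)_j)\,\big|\,\mathrm{Law}(w)\otimes\mathcal N(0,1)^{\otimes\mathbb N}\big)\le I(\alpha;w)\le\tfrac12E|\alpha|^2 .\tag{3.2}
$$

*Moreover:*

*(a) If $\alpha$ is measurable with respect to $(\mathbf Je_j)_j$, then $\mathbf J$ is isonormal on $L^2(\mathcal F_\alpha)$.*

*(b) Let $v_n\rightharpoonup0$ in $L^2(\mathcal F_\alpha)$. Let $\xi_n$ be finite linear combinations of coordinates $g_j$ with $\alpha_j=0$, whose indices tend to infinity. Then for every bounded random variable $\psi$,*

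$$
E\big[\psi e^{i\mathbf Jv_n+i\xi_n}\big]-E[\psi]\,e^{-(\|v_n\|^2+\|\xi_n\|^2)/2}\to0 .
$$

**Lemma 5 (Gaussian fluctuations).** *On $\{v:\bar v=0\}$ the operator $\mathbf J$ is isonormal, and the resulting Gaussian family is independent of $(\mathcal L,g)$.*

### 3.3 Reduced dynamics

A *reduced solution* on $[0,\infty)$ or on $\mathbb R$ consists of:

- a $\sigma$-field $\mathcal L$ and an $\mathcal L$-measurable, $L^2$-continuous process $S$ with $\|S_t\|\le3\beta$;
- a centred Gaussian process $\zeta$ independent of $\mathcal L$;
- a particle $Z$ with force $S+\zeta$ and noise independent of $(\mathcal L,\zeta)$. On $[0,\infty)$ it starts from an $\mathcal L$-measurable $Z_0$ with $\|Z_0\|^2\le M$. On $\mathbb R$ it starts at $-\infty$.

With $m_t=\phi(X_t)$ and $\bar m_t=E[m_t\mid\mathcal L]$, we require

$$
E[\zeta_s\zeta_t]=\beta^2K(s,t),\qquad K(s,t):=E[(m_s-\bar m_s)(m_t-\bar m_t)] .
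$$

Put $q(t)=\|\bar m_t\|^2$. The solution is *carried by* $P\in\mathfrak M$ if $\mathcal L$ is the invariant $\sigma$-field of $P$ and $S_t=\beta\mathbf J\bar m_t$. The other variables may live on an extension of $\Omega$. By Lemma 3(ii), the processes $Z,m,\bar m,\zeta$ are regular with uniform constants. So is $S$ if the solution is carried by some $P$.

Given $P\in\mathfrak M$, build a Brownian motion $B$ from the $g_n$ by Lévy's construction. Solve in $L^2(P)$, by Picard iteration,

$$
dX_t=Y_t\,dt,\qquad dY_t=\big(b(X_t)-\gamma Y_t+\beta\mathbf J\phi(X_t)\big)dt+\sqrt{2\gamma}\,dB_t,\qquad Z_0=(x,y).\tag{3.3}
$$

By Lemma 5, this is a reduced solution carried by $P$, with $\zeta=\beta\mathbf J(m-\bar m)$. We denote its function $q$ by $q_P$.

**Lemma 6 (Transfer to finite $N$).** *The map $P\mapsto q_P(t)$ is continuous on $\mathfrak M$. Fix $\delta>0$ and times $t,t_1,\dots,t_k$. For some $c>0$ and all large $N$, the following holds with probability at least $1-e^{-cN}$. We have $\|J\|_{\rm op}\le3$, and for each $|z|^2\le MN$ there is $P\in\mathfrak M$ such that*

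$$
\Big|\frac1N\sum_i(\mathbb E_z\phi(X^i_t))^2-q_P(t)\Big|\le\delta,\qquad
\mathbb E_z\mathcal W_1\Big(\frac1N\sum_i\delta_{(Z^i_{t_j})_j},\mathrm{Law}_P\big((Z_{t_j})_j\big)\Big)\le\delta .
$$

**Lemma 7 (Decay of fluctuations).**

*(i) For every $p>0$, every reduced solution satisfies $|K(s,t)|\le C_p(1+|t-s|)^{-p}$.*

*(ii) Consider a reduced solution on $\mathbb R$. Suppose $\zeta=\hat\zeta+\check\zeta$, where the summands are independent centred Gaussian processes, jointly independent of $\mathcal L$ and of the noise. Put $\hat m_t=E[m_t\mid\mathcal L,\hat\zeta]-\bar m_t$. If $E[\hat\zeta_s\hat\zeta_t]=\beta^2E[\hat m_s\hat m_t]$ for all $s,t$, then $\hat m=0$.*

**Lemma 8 (Regeneration).** *Consider a reduced solution carried by $P$ and a time $r$ in its interval. There are $\alpha\in L^2(\mathcal L;\ell^2)$ and $\mathcal F_\alpha$-measurable variables $(v_t)_{t\ge r}$, with $|v_t|\le1$, such that:*

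*(i) $\|\bar v_t-\bar m_t\|\le Ce^{-c(t-r)}$, and $v_t-\bar v_t\rightharpoonup0$ as $t\to\infty$;*

*(ii) $\bar v$ is a function of the process $S$, and $\alpha$ is a function of the processes $S$ and $\mathbf J\bar v$;*

*(iii) $E|\alpha|^2\le C\ell\sup_{[r,r+\ell]}q+Ce^{-c\ell}$ for every $\ell>0$.*

These lemmas lead to the limiting form of Theorem 1.

**Proposition 9.** $\displaystyle\lim_{t\to\infty}\sup_{P\in\mathfrak M}q_P(t)=0$.

## 4. Uniform in time mean-field theory and propagation of chaos

Let $\mathcal E$ be the set of laws of solutions to (1.2) on $\mathbb R$ that are started at $-\infty$. Fix $0\le s_1<\dots<s_k$. Write $\nu_{\mathbf s}$ for the marginal of $\nu\in\mathcal E$ at these times, and put

$$
\hat\mu^N_t=\frac1N\sum_{i=1}^N\delta_{(Z^i_{t+s_1},\dots,Z^i_{t+s_k})}.
$$

**Theorem 10 (Mean-field theory at all large times).** *Let $\beta,M,\delta>0$. The set $\mathcal E$ is non-empty, and its elements satisfy $|E[\phi(X_s)\phi(X_t)]|\le C_p(1+|t-s|)^{-p}$ for every $p$. There are $T,c>0$ such that for all large $N$, with $\mathbb P$-probability at least $1-e^{-cN}$,*

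$$
\sup_{\mu:\ \int|z|^2d\mu\le MN}\ \ \sup_{t\ge T}\ \ \mathbb E_\mu\inf_{\nu\in\mathcal E}\mathcal W_1(\hat\mu^N_t,\nu_{\mathbf s})\le\delta .
$$

Thus only the limit equation itself can obstruct uniform in time propagation of chaos.

**Corollary 11.** *Suppose $\mathcal E$ has exactly one element. Let $\mu_0$ be a law on $\mathbb R^2$ with finite second moment, and let $\mu_t$ be the law at time $t$ of the solution to (1.2) started from $\mu_0$. Then*

$$
\sup_{t\ge0}\mathbb E_{\mu_0^{\otimes N}}\mathcal W_1\Big(\frac1N\sum_i\delta_{Z^i_t},\mu_t\Big)\to0\quad\text{in $\mathbb P$-probability.}
$$

*The hypothesis holds for all sufficiently small $\beta$.*

*Proof of Theorem 10 and Corollary 11.* See Section 5.6. ∎

We do not determine the size of $\mathcal E$ for large $\beta$. Theorems 1 and 10 do not depend on it.

## 5. Proofs

### 5.1 Proof of Section 3.1

*Proof of Lemma 3.* (i) We apply [17, Theorem 5 and Lemma 16] with inverse mass $1/2$ and force $2b$. They give a metric $\rho$, equivalent to the Euclidean one, such that (3.1) with $U=0$ contracts $\mathcal W_{1,\rho}$ by the factor $e^{-ct}$. Oddness is not needed there, and $\rho,c$ depend only on $\kappa,L,R,\gamma$.

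The same bound therefore holds when a constant is added to $b$. By concatenation it holds for piecewise linear $U$, and by uniform approximation for continuous $U$.

To include $h$, switch it on over one unit interval at a time. On that interval the solution moves by at most $C\int|h|$, and afterwards the contraction applies.

(ii) Let $V$ be the positive definite quadratic form $r_l^2$ of [17]. Since $b(0)=0$, the computation in [17, proof of Lemma 19] gives $\nabla V\cdot(y,b(x)-\gamma y)\le-cV+C$. Itô's formula and Young's inequality give $\frac d{dt}EV\le-cEV+C(1+\|h_t\|^2)$.

(iii) By (i) and (ii), resetting the state to $0$ at time $r$ changes the conditional law at time $t$ by at most $Ce^{-c(t-r)}$ in mean $\mathcal W_1$ distance. This proves the first claim and reduces the others to a bounded interval. There a regular force is uniformly approximated by step functions, and the solution is continuous in their values. ∎

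### 5.2 Proofs of Lemmas 4, 5 and 6

We begin with two observations.

First, let $P\in\mathfrak M$. Along a subsequence there are events $\mathsf E_N\subset\{\|J\|_{\rm op}\le3\}$ with $\log\mathbb P(\mathsf E_N)=o(N)$, and points $z(J)$, such that $P_N^{J,z(J)}\to P$ uniformly on $\mathsf E_N$. We can take $z(J)$ measurable by choosing it in a countable dense set.

This convergence extends to expressions built from arbitrary bounded Lipschitz functions. To see this, replace each function in turn by an element of $\mathcal D_k$ that is close in $L^2(P)$.

Every such expression is a Lipschitz function of finitely many $g_n\in\mathbb R^N$, with constant independent of $N$. By Gaussian concentration, empirical averages of Lipschitz functions of these expressions have variance $O(1/N)$ given $J$.

Second, let $v$ be a bounded function of finitely many terms. Let $v^1,v^2,\dots$ be permuted copies of $v$ that use disjoint blocks of the $g_n$. The products $E[v^av^{a'}]$ are the same for all $a\ne a'$, so $v^a$ converges weakly. The limit is invariant and has the same integrals as $v$ over invariant sets. Hence

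$$
v^a\rightharpoonup\bar v,\qquad \|\bar v\|^2=E[v^1v^2].\tag{5.1}
$$

*Proof of Lemma 4.* The second inequality in (3.2) follows by comparing $\mathrm{Law}(w\mid\alpha)$ with $\mathrm{Law}(g)$.

For the first, call $v_1,\dots,v_p$ a *chain* if

$$
v_j=f_j(w_1,\dots,w_k,\mathbf Jv_1,\dots,\mathbf Jv_{j-1})
$$

for some $k$ and bounded Lipschitz functions $f_j$. The elements of chains form a dense subspace of $L^2(\mathcal F_\alpha)$. Let $G$ be the Gram matrix of a chain and $\nu=\mathrm{Law}(w_{\le k})$.

Relative entropy decreases under maps, is jointly lower semicontinuous, and is the supremum over finite marginals. It is therefore enough to show

$$
H\big(\mathrm{Law}(w_{\le k},\mathbf Jv_1,\dots,\mathbf Jv_p)\,\big|\,\nu\otimes\mathcal N(0,G)\big)\le I(\alpha_{\le k};w_{\le k}).\tag{5.2}
$$

We may assume that $G$ is invertible. Indeed, if $v_j$ is a linear combination of its predecessors, then $\mathbf Jv_j$ is the same combination of their images and can be eliminated.

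Put $\Xi(a)=H(\mathcal N(a,\mathrm{Id})\mid\nu)$, so that the right side of (5.2) is $E\,\Xi(\alpha_{\le k})$. The density of $\nu$ at $a$ lies between $ce^{-|a|^2}$ and $1$. Thus $\Xi$ is continuous and has at most quadratic growth.

Approximate $\alpha_{\le k}$ by a bounded Lipschitz function $\alpha'$ of terms not involving $g_1,\dots,g_k$. Define $w'=\alpha'+g_{\le k}$, and define $v'_j$ and $G'$ accordingly. The matrix $G'$ is invertible if the approximation is close.

Evaluate these expressions at finite $N$, with $J$ conditioned on $\mathsf E_N$. Convexity of relative entropy gives

$$
H\big(\mathrm{Law}(J,w')\,\big|\,\mathbb P\otimes\nu^{\otimes N}\big)\le-\log\mathbb P(\mathsf E_N)+\sum_i\mathbb E\,\Xi(\alpha'^{\,i})=N\,E\,\Xi(\alpha')+o(N).\tag{5.3}
$$

The vectors $v'_j$ are functions of $(J,w')$. Let $o_1,\dots,o_p$ be their Gram–Schmidt orthogonalization, normalized to length $\sqrt N$ and completed by a fixed rule in degenerate cases. Each $o_j$ is determined by $w'$ and $Jo_1,\dots,Jo_{j-1}$. Under $\mathbb P\otimes\nu^{\otimes N}$, the $Jo_j$ are therefore independent standard Gaussian vectors, independent of $w'$.

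By (5.3) and superadditivity of entropy relative to a product measure, the law of $(w',Jo_1,\dots,Jo_p)$ at a uniform coordinate has entropy at most $E\,\Xi(\alpha')+o(1)$ relative to $\nu\otimes\mathcal N(0,\mathrm{Id})$.

The family $(Jv'_j)$ is obtained from $(Jo_j)$ through the Cholesky factor of the empirical Gram matrix. That matrix converges in probability to $G'$. Letting $N\to\infty$ and then $\alpha'\to\alpha_{\le k}$ proves (5.2).

(a) The left side of (3.2) equals

$$
I\big(w;(\mathbf Je_j)_j\big)+H\big(\mathrm{Law}((\mathbf Je_j)_j)\mid\mathcal N(0,1)^{\otimes\mathbb N}\big).
$$

Under the hypothesis, the first term is at least $I(w;\alpha)$, which is finite. So the second term vanishes.

(b) We may condition $\psi$ on $\mathcal F_\alpha=\sigma(w,(\mathbf Je_j)_j)$. Up to an error tending to zero in norm, $v_n$ is a finite combination of basis vectors whose indices tend to infinity.

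By (3.2), the law of $(w,(\mathbf Je_j)_j)$ has a density $\Delta$ with respect to the reference measure. Approximate $\Delta\psi$, in $L^1$ of that measure, by a function of finitely many coordinates. For large $n$, this function, $\mathbf Jv_n$ and $\xi_n$ are independent under the reference measure. The last two are centred Gaussian with variances $\|v_n\|^2$ and $\|\xi_n\|^2$. ∎

*Proof of Lemma 5.* Let $v$ be a bounded Lipschitz function of terms in which only $g_1,\dots,g_k$ occur among the $g_n$. Let $\xi$ be a linear combination of $g_1,\dots,g_k$. By density and linearity, it suffices to show

$$
E\big[\psi e^{i\mathbf J(v-\bar v)+i\xi}\big]=E[\psi]\,e^{-(\|v-\bar v\|^2+\|\xi\|^2)/2}\qquad\text{for }\psi\in L^\infty(\mathcal L).\tag{5.4}
$$

Let $v_\lambda$ be obtained from $v$ by replacing $(x,y)$ with $(x,y)+\lambda^{-1}(g_{k+1},g_{k+2})$. Then $\|v_\lambda-v\|=O(1/\lambda)$. Take $(\alpha_{k+1},\alpha_{k+2})=\lambda(x,y)$ and all other $\alpha_j=0$.

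Form copies $v^a,v^a_\lambda,\xi^a$ by moving $g_1,\dots,g_k$ to disjoint blocks beyond $k+2$. The $v^a_\lambda$ lie in $L^2(\mathcal F_\alpha)$ and converge weakly, as in (5.1). Their limit is within $O(1/\lambda)$ of $\bar v$.

The left side of (5.4) does not change if $(v,\xi)$ is replaced by $(v^a,\xi^a)$. Letting $a\to\infty$ and using Lemma 4(b) gives (5.4) up to $O(1/\lambda)$. Now let $\lambda\to\infty$. ∎

*Proof of Lemma 6.* Let $\mathcal O$ be an open neighbourhood of $\mathfrak M$. The compact set $\mathfrak K\setminus\mathcal O$ is covered by finitely many open sets that are reached with exponentially small probability. Also $\mathbb P(\|J\|_{\rm op}>3)\le e^{-N/2}$. Hence, outside an exponentially small event, $P_N^{J,z}\in\mathcal O$ for all $|z|^2\le MN$. In particular $\mathfrak M\ne\emptyset$.

On a bounded interval, the Euler schemes with step $2^{-n}$ for (1.1) and (3.3) have mean square error per particle $O(2^{-n})$. This is uniform in $N,J,z$ and $P$, because the drifts are uniformly Lipschitz. We include in the $\mathcal D_k$ the countably many functions needed to express the Euler iterates as Lipschitz functions of terms.

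The law of these iterates is then $\mathcal W_1$-continuous on $\mathfrak K$, since second moments are bounded. Their empirical law is uniformly close to its mean, by concentration and the same moment bound.

Finally, let $v$ be the Euler approximation of $\phi(X_t)$. The integral of the bounded continuous function $v^1v^2$ equals $\|\bar v\|^2$ under $P$, by (5.1). Under $P^{J,z}_N$ it equals the average over particles of the squared mean of $v$. Choosing $n$ large and then $\mathcal O$ small proves all claims. ∎

### 5.3 Proof of Lemma 7

For a reduced solution, put $dU=(S+\zeta)dt+\sqrt\gamma\,dB'$ and $n^r_t=F^r_t(U)$. Let $K^r$ be the covariance kernel of $n^r-\bar n^r$.

Let $\mathcal H_r$ be generated by $\mathcal L$, the Gaussian forces, $(Z_u)_{u\le r}$ and the increments of $B'$ after time $r$. Lemma 3 gives

$$
\big\|E[m_t\mid\mathcal H_r]-n^r_t\big\|\le Ce^{-c(t-r)}.\tag{5.5}
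$$

Conditional expectation contracts $L^2$. Hence, for $f$ supported in $[r,\infty)$,

$$
\|\bar n^r_t-\bar m_t\|\le Ce^{-c(t-r)},\qquad |f|_{K^r}\le|f|_K+C\int e^{-c(u-r)}|f(u)|\,du .\tag{5.6}
$$

*Step 1: A common setting.* For (ii), put $s=-\infty$ and $\mathcal G=\sigma(\mathcal L,\hat\zeta)$.

For (i), fix $s$. Let $\hat\zeta$ be the conditional expectation of $\zeta$ given $(\zeta_u)_{u\le s}$, and put $\check\zeta=\zeta-\hat\zeta$. Let $\mathcal G$ be generated by $\mathcal L$ and $(\zeta_u,Z_u)_{u\le s}$, and put $\hat m=E[m\mid\mathcal G]-\bar m$. Then $|K(s,t)|\le\|\hat m_t\|$.

In both cases $\mathcal G\subset\mathcal H_r$ for $r\ge s$. Moreover, $\mathcal G$ is independent of $\check\zeta$ together with the increments of $B'$ after $s$. We also have

$$
\|\langle f,\hat\zeta\rangle\|\le\beta\|\langle f,\hat m\rangle\|.\tag{5.7}
$$

In (ii) this is the hypothesis. In (i), the map $\beta(m_u-\bar m_u)\mapsto\zeta_u$ is an isometry. So the left side is $\beta$ times the norm of the projection of $\langle f,m-\bar m\rangle$ on the span of $m_u-\bar m_u$, $u\le s$. That span lies in $L^2(\mathcal G)$, which gives (5.7).

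*Step 2: A recursion.* We use the Gebelein–Kolmogorov–Rozanov inequality [15, Chapter 10]. Let $V_1,V_2$ be closed subspaces of a Gaussian space, and suppose the projection from $V_1$ to $V_2$ has norm $\theta$. Then $\mathrm{Var}\,E[\Psi\mid V_2]\le\theta^2\,\mathrm{Var}\,\Psi$ for every square integrable, $\sigma(V_1)$-measurable $\Psi$.

Fix $t$ and define the non-decreasing function

$$
\theta(\ell)=\sup_{\operatorname{supp}f\subset[t-\ell,t]}\frac{\|\langle f,\hat\zeta\rangle\|}{(\beta^2|f|_K^2+\gamma|f|_2^2)^{1/2}}\le1 .
$$

This is the norm of the projection from the span of $\zeta\,du+\sqrt\gamma\,dB'$ on $[t-\ell,t]$ to the span of $\hat\zeta$.

Let $a>0$ and $r=t-\ell-a\ge s$, and let $f$ be supported in $[t-\ell,t]$. Apply the inequality, conditionally on $\mathcal L$, to $\langle f,n^r\rangle$ and to $n_t^{t-\ell}$. With (5.5) and (5.6), we obtain

$$
\|\langle f,\hat m\rangle\|\le\theta(\ell+a)|f|_K+Ce^{-ca}|f|_2,\qquad \|\hat m_t\|\le\theta(\ell)+Ce^{-c\ell}.\tag{5.8}
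$$

Let $k(\tau)\le1$ be the supremum of $|K(u,u')|$ over all reduced solutions and all $|u-u'|\ge\tau$. For $\ell\ge1$, put

$$
\lambda(\ell)=\frac1\ell\Big(1+\int_0^\ell k(\tau)\,d\tau\Big).
$$

This function is non-increasing, and $1/\ell\le\lambda(\ell)\le2$. Schur's test gives $|f|_K^2\le2\ell\lambda(\ell)|f|_2^2$. Hence (5.7) and (5.8) imply

$$
\theta(\ell)\le e^{-c/(\ell\lambda(\ell))}\,\theta(\ell+a)+Ce^{-ca}.
$$

Iterate this from $\ell$ up to $\ell^2$ in steps of size $a=A\log\ell$. For large $\ell$, the sum of the reciprocals of the lengths $\ell+ja$ is at least $1/(2A)$. The errors add up to at most $C\ell^{2-cA}$. Given $p\ge2$, we choose $A$ large and get

$$
\theta(\ell)\le e^{-c_p/\lambda(\ell)}\,\theta(\ell^2)+\ell^{-p}\qquad\text{for }\ell\ge\ell_p,\quad\ell^2\le t-s .\tag{5.9}
$$

*Step 3: Conclusion.* Since $\lambda\le2$, iterating (5.9) gives $\theta(\ell)\le e^{-nc_p/2}+2\ell^{-p}$ whenever $\ell^{2^n}\le t-s$. If $s=-\infty$, let $n\to\infty$ and then $\ell\to\infty$ in (5.8). This proves (ii).

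In (i), the same bound shows that $k(\tau)\to0$, hence $\lambda(\ell)\to0$. A single use of (5.9) gives

$$
k(\ell^2)\le e^{-c_p/\lambda(\ell)}+C_p\ell^{-p}.\tag{5.10}
$$

Also $\lambda(\ell^4)\le2\ell^{-2}+k(\ell^2)$. Therefore $\lambda_*(\ell)=\max(\lambda(\ell),\ell^{-1/4})$ satisfies $\lambda_*(\ell^4)\le\lambda_*(\ell)^4<1$ for all large $\ell$. By monotonicity, $\lambda(\ell)\le C\ell^{-c}$. Inserting this into (5.10) proves (i), as $p$ is arbitrary. ∎

### 5.4 Proof of Lemma 8

Write $n=n^r$. We build a network in which the interaction is switched on slowly, and noisy signals supply exactly the missing force.

*Step 1: The noise.* Let $\vartheta$ be zero up to time $r+a$, increase linearly to $\pi/2$ at time $r+2a$, and stay constant afterwards. Put $\chi=\sin\vartheta$. By Lemma 7(i), $K$ is a bounded operator and

$$
|\chi f|_K^2\le|f\sin\vartheta|_K^2+|f\cos\vartheta|_K^2=\iint f(s)K(s,t)f(t)\cos(\vartheta_s-\vartheta_t)\,ds\,dt\le|f|_K^2+Ca^{-2}|f|_2^2 .
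$$

By (5.6), $K^r$ is also bounded, and $|\chi f|_{K^r}^2\le|\chi f|_K^2+Ce^{-ca}|f|_2^2$. We can therefore fix $a$, independently of the solution, such that

$$
\Gamma=\beta^2K+\frac\gamma2\mathrm{Id}-\beta^2\chi K^r\chi
$$

is a bounded non-negative operator on $L^2([r,\infty))$.

Choose an orthonormal basis $(\varphi_j)$ of this space. Let

$$
\dot W=\sum_jg_{2j-1}\varphi_j,\qquad \eta=\sum_jg_{2j}\Gamma^{1/2}\varphi_j .
$$

These Gaussian noises have continuous primitives, by Kolmogorov's criterion.

*Step 2: The signal.* Define

$$
D_t=S_t-\beta\chi_t\mathbf J\bar n_t=\beta\mathbf J(\bar m_t-\chi_t\bar n_t),\qquad \alpha_{2j-1}=\sqrt{2/\gamma}\,\langle D,\varphi_j\rangle,\qquad\alpha_{2j}=0 .
$$

By (5.6), $\|D_t\|\le Ce^{-c(t-r)}$. The process $\bar n$ is a function of $S$, and by oddness it vanishes when $S=0$. Lemma 3(i) then gives $\|\bar n_t\|^2\le C\sup_{[r,t]}q$, and the same bound follows for $\|D_t\|^2$. Integrating in time proves (iii).

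*Step 3: The network.* Solve

$$
v=F^r(\tilde U),\qquad d\tilde U=\big(\beta\chi\mathbf Jv+D+\sqrt{\gamma/2}\,\dot W+\eta\big)dt .
$$

Let $\mathsf H=L^2([r,\infty),e^{-\Lambda(t-r)}dt)$. By Lemma 3(i), $F^r$ is $C/\Lambda$-Lipschitz on $\mathsf H$ as a function of the force. For large $\Lambda$, Picard iteration therefore converges. The input $D+\sqrt{\gamma/2}\,\dot W+\eta$ is a function of $w=\alpha+g$. Hence $v$ is $\mathcal F_\alpha$-measurable.

We claim that $v$ and $n$ have the same conditional law given $\mathcal L$. By Lemma 5, the input of $v$ is

$$
S+\beta\chi\mathbf J(\bar v-\bar n)+\beta\chi\tilde\zeta+\sqrt{\gamma/2}\,\dot W+\eta ,
$$

where $\tilde\zeta$ is centred Gaussian with the covariance of $v-\bar v$ and is independent of the other terms. By the choice of $\Gamma$, the input of $n$ can be realized as

$$
S+\beta\chi\zeta'+\sqrt{\gamma/2}\,\dot W+\eta ,
$$

where $\zeta'$ is an independent centred Gaussian process with covariance $K^r$.

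Let $d$ be the $L^2$ Wasserstein distance on $\mathsf H$ between the laws of $\tilde\zeta$ and $\zeta'$. Put $\varepsilon^2=E|\bar v-\bar n|_{\mathsf H}^2$. Couple $\tilde\zeta$ and $\zeta'$ optimally, independently of the other terms. The resulting copies of $v$ and $n$ satisfy

$$
\varepsilon^2+d^2\le E|v-n|_{\mathsf H}^2\le C\Lambda^{-2}(\varepsilon^2+d^2).
$$

For the first inequality, note that the Gaussian pair with the covariance of $(v-\bar v,n-\bar n)$ is a coupling of $\tilde\zeta$ and $\zeta'$. For large $\Lambda$ we get $\varepsilon=d=0$, which proves the claim.

In particular $\bar v=\bar n$. This gives (ii) and the first part of (i).

Finally, let $\psi\in L^2(P)$. The function $t\mapsto E[\psi(v_t-\bar v_t)]$ is square integrable, because $K^r$ is a bounded operator. It is uniformly continuous, because $n$ is regular. So it tends to zero. ∎

### 5.5 Proofs of Proposition 9 and Theorem 1

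*Proof of Proposition 9.* Consider the solutions of (3.3) for a sequence $P_n\in\mathfrak M$, and times $t_n\to\infty$. For a finite combination $f=\sum_jf_j\delta_{s_j}$, write $\langle f,S\rangle_n=\sum_jf_jS_{t_n+s_j}$, and similarly for other processes.

Let $v$ be given by Lemma 8 at times $r_n$ with $t_n-r_n\to\infty$. For bounded $\mathcal L$-measurable $\psi$, Lemmas 5 and 8(i) give

$$
E\big[\psi e^{i\beta\mathbf J\langle f,v\rangle_n}\big]=E\big[\psi e^{i\langle f,S\rangle_n}\big]\,e^{-\beta^2\|\langle f,v-\bar v\rangle_n\|^2/2}+o(1).\tag{5.11}
$$

The last exponential is bounded away from zero, so we may divide by it.

*Step 1: A Gaussian mean force vanishes.* Suppose that for every $f$,

$$
Ee^{i\langle f,S\rangle_n}-e^{-\beta^2\|\langle f,\bar m\rangle_n\|^2/2}\to0 .\tag{5.12}
$$

We claim that $q_{P_n}(t_n+\cdot)\to0$ locally uniformly.

By equicontinuity, every subsequence has a further subsequence along which the shifted kernels $K$ and $E[\bar m_s\bar m_t]$ converge. The shifted pair $(S,\zeta)$ then converges to a pair $(\hat\zeta,\check\zeta)$ of independent centred Gaussian processes.

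Let $m^\infty$ belong to the particle with force $\hat\zeta+\check\zeta$ started at $-\infty$. It is centred, by oddness. By Lemma 3(iii), this is a reduced solution with trivial $\mathcal L$ and $S=0$.

Now apply Lemma 3(iii) to two particles that are conditionally independent given the original $\mathcal L$. It shows that the covariance of $E[m^\infty\mid\hat\zeta]$ is the limit of the shifted kernels $E[\bar m_s\bar m_t]$. By (5.12), Lemma 7(ii) applies, so this limit is zero.

*Step 2: Weak limits in time.* Fix $P$. Consider the maps from $\mathbb R$ to the unit ball of $L^2(\mathcal L)$ that have the Hölder modulus of $\bar m$. Under pointwise weak convergence they form a compact metrizable space, on which time shifts act continuously.

Extend $\bar m$ by $\bar m_0$ to negative times. By Birkhoff's recurrence theorem, its $\omega$-limit set contains a recurrent point $\bar m^*$. Thus there are $t_n,\tau_n\to\infty$ with

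$$
\bar m_{t_n+s}\rightharpoonup\bar m^*_s,\qquad \bar m^*_{\tau_n+s}\rightharpoonup\bar m^*_s\qquad(s\in\mathbb R).\tag{5.13}
$$

Put $S^*=\beta\mathbf J\bar m^*$. Pass to a subsequence along which the shifts of $K$ converge to a kernel $K_0$, and the Gram kernels of $\bar m_{t_n+\cdot}-\bar m^*$ converge to a kernel $K_1$.

Apply Lemma 8 with $r=0$. Then $v_{t_n+s}\rightharpoonup\bar m^*_s$, so $\bar m^*_s\in L^2(\mathcal F_\alpha)$. Apply Lemma 4(b) to $\beta(\langle f,v\rangle_n-\langle f,\bar m^*\rangle)$ and use (5.11). We find

$$
E\big[\psi e^{i(\langle f,S\rangle_n-\langle f,S^*\rangle)}\big]\to E[\psi]\,e^{-\beta^2|f|_{K_1}^2/2}\qquad\text{for }\psi\in L^\infty(\mathcal L).\tag{5.14}
$$

So the shifted force $S+\zeta$ converges, jointly with $\mathcal L$, to $S^*+\zeta^*$. Here $\zeta^*$ is centred Gaussian, independent of $\mathcal L$, with covariance $\beta^2(K_0+K_1)$.

Let $m^*$ belong to the particle with this force started at $-\infty$. Lemma 3(iii) gives

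$$
E[m^*_s\mid\mathcal L]=\bar m^*_s,\qquad E[m^*_sm^*_t]=K_0(s,t)+K_1(s,t)+E[\bar m^*_s\bar m^*_t].
$$

We have obtained a reduced solution on $\mathbb R$ that is carried by $P$.

*Step 3: The recurrent force is Gaussian.* Apply Lemma 8 to this new solution with $r=0$, obtaining $\alpha^*$ and $v^*$. By (5.13) and Lemma 8(i), $v^*_{\tau_n+s}\rightharpoonup\bar m^*_s$. Closed subspaces are weakly closed, so $\bar m^*_s\in L^2(\mathcal F_{\alpha^*})$ for every $s\in\mathbb R$.

Therefore every $S^*_s$ lies in $\mathbf JL^2(\mathcal F_{\alpha^*})$. By Lemma 8(ii), $\bar v^*$ is then $\mathcal F_{\alpha^*}$-measurable, so every $\mathbf J\bar v^*_s$ lies in this space too. Hence $\alpha^*$ is a function of elements of $\mathbf JL^2(\mathcal F_{\alpha^*})$, and Lemma 4(a) applies.

It follows that $S^*$ is centred Gaussian with covariance $\beta^2E[\bar m^*_s\bar m^*_t]$. Taking $\psi=e^{i\langle f,S^*\rangle}$ in (5.14) now gives (5.12). By Step 1, for every $P\in\mathfrak M$ and $\ell\ge1$ there is $r\ge0$ such that

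$$
\sup_{[r,r+\ell]}q_P<\ell^{-2}.\tag{5.15}
$$

*Step 4: Uniformity.* For fixed $r$ and $\ell$, condition (5.15) is open in $P$, by Lemma 6 and equicontinuity. Since $\mathfrak M$ is compact, we can always take $r\le T_\ell$, with $T_\ell$ independent of $P$.

Let $P_n\in\mathfrak M$ and $t_n\to\infty$ be arbitrary. Choose $\ell_n\to\infty$ so slowly that $t_n-T_{\ell_n}\to\infty$, and choose $r_n\le T_{\ell_n}$ as in (5.15). Apply Lemma 8 at time $r_n$. By part (iii), $E|\alpha|^2\to0$.

By (3.2) and Pinsker's inequality, the total variation distance between the law of $\mathbf J\langle f,v\rangle_n$ and $\mathcal N(0,\|\langle f,v\rangle_n\|^2)$ tends to zero. Together with (5.11) for $\psi=1$, this gives (5.12). Step 1 shows that $q_{P_n}(t_n)\to0$. ∎

*Proof of Theorem 1.* If $\|J\|_{\rm op}\le3$, the interaction force in (1.1) has squared norm at most $9\beta^2N$. Lemma 3(ii) gives $\sup_u\mathbb E_\mu|Z_u|^2\le C_0N$.

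Let $\varepsilon>0$. Apply Proposition 9 and Lemma 6 with $C_0/\varepsilon$ in place of $M$. They give $T$ such that, outside an exponentially small event,

$$
\frac1N\sum_i(\mathbb E_z\phi(X^i_T))^2\le\varepsilon\qquad\text{for all }|z|^2\le C_0N/\varepsilon .
$$

The state at time $t-T$ lies in this ball with probability at least $1-\varepsilon$. By the Markov property and Jensen's inequality, the first quantity in the theorem is at most $2\varepsilon$.

For the second, condition on the path up to time $t-T\ge s$. By Gaussian concentration, the autocorrelation has conditional variance at most $C_T/N$. If $Z_{t-T}$ lies in the ball, its conditional mean is at most $\sqrt\varepsilon$ in absolute value, by the Cauchy–Schwarz inequality. Choose $\varepsilon$ small and $N$ large. ∎

### 5.6 Proofs of Section 4

*Proof of Theorem 10.* By oddness, elements of $\mathcal E$ are reduced solutions with trivial $\mathcal L$ and $S=\bar m=0$. Lemma 7(i) gives their decay of correlations.

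Let $P_n\in\mathfrak M$ and $t_n\to\infty$. By Proposition 9, the shifted processes $\bar m$ and $S$ tend to zero in $L^2$. Along a subsequence the shifted kernels $K$ converge. By Lemma 3(iii), the shifted particle then converges to an element of $\mathcal E$. Its finite-dimensional laws converge in $\mathcal W_1$, because second moments are bounded.

Thus $\mathcal E\ne\emptyset$. Moreover, for each $\varepsilon>0$ there is $T$ such that, for every $P\in\mathfrak M$, the law of $(Z_{T+s_j})_j$ is within $\varepsilon$ of some $\nu_{\mathbf s}$.

Use this with $C_0/\varepsilon$ in place of $M$. Apply Lemma 6 and the Markov property at time $t-T$, as in the proof of Theorem 1. The event that $Z_{t-T}$ lies outside the ball contributes at most $C\sqrt\varepsilon$, by the second moment bound. ∎

*Proof of Corollary 11.* Represent $\mu_0$ as the law of a function of $(g_1,g_2)$. Start (3.3) from this variable, and build $B$ from the remaining $g_n$. By (3.2) with $\alpha=0$, the result solves (1.2).

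This solution is unique in law. Indeed, the comparison in Step 3 of Section 5.4, with second moments in place of covariances, gives $d^2\le C\Lambda^{-2}d^2$ for the distance between the laws of two self-consistent forces.

Approximate the initial variable by Lipschitz functions of $(g_1,g_2)$. The proof of Lemma 6, together with regularity in time, then gives the asserted convergence on bounded intervals. By Lemma 3(iii), every limit of time shifts of the solution belongs to $\mathcal E$. If $\mathcal E$ has one element, Theorem 10 therefore covers all large times.

It remains to prove uniqueness for small $\beta$. Let $K,K'$ be the kernels of two elements of $\mathcal E$, with $\beta\le1$, and fix $s\le t$. For an integer $\ell\ge0$, start (3.1) from $0$ at time $s-\ell$. If $t-\ell>s$, reset it to $0$ at time $t-\ell$. Let $\Phi_\ell(U)$ be the resulting mean of $\phi(X_s)\phi(X_t)$.

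Then $\Phi_0=0$, and $\Phi_\ell$ depends on $dU$ only on a set of measure at most $2\ell$, which increases with $\ell$. By Lemma 3, $\|\Phi_{\ell+1}-\Phi_\ell\|\le Ce^{-c\ell}$ under both laws of $U$. The means of $\Phi_\ell$ converge to $K(s,t)$ and $K'(s,t)$, respectively.

The two inputs are Gaussian with covariances $\gamma\,\mathrm{Id}+\beta^2K$ and $\gamma\,\mathrm{Id}+\beta^2K'$. On the set used by $\Phi_{\ell+1}$, their symmetrized relative entropy is at most $\beta^4\|K-K'\|_{\rm HS}^2/(2\gamma^2)$. Their Hellinger distance there is thus at most $C\beta^2(\ell+1)\sup|K-K'|$. Summing over $\ell$ gives

$$
|K(s,t)-K'(s,t)|\le C\beta^2\sup|K-K'| .
$$

Hence $K=K'$ when $C\beta^2<1$. ∎
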